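# Two Additional Model Fits Certify Influence Curve Based Confidence Intervals for Cross-validated AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence curve based confidence interval for $V$-fold cross-validated AUC requires no model fits beyond the cross-validation itself, but its justification assumes that the fitted predictor stabilizes. We ask how many additional fits are needed to do without this assumption. We show that two suffice, if their training samples are tilted in opposite directions along the estimated influence curve. The usual interval is accepted when both refits agree with the original fits and the estimated variance exceeds a fixed floor. Suppose that $V$ is fixed, the folds are equal in size and independent of the data, $\alpha\le 0.3$, and both class proportions are bounded away from zero. Then the probability of accepting an interval that misses is asymptotically at most $\alpha$, plus a term that vanishes with the agreement tolerance, uniformly over learners and distributions. Stable learners with variance above the floor are accepted with probability tending to one. For 95% intervals and $V\ge10$, no check with these properties can use only one refit of the same training size, however that refit is chosen. As $V$ grows, checks based on random refits need exponentially many in $V$. The positive result extends to pooled repeated measures data with boundedly many measures per subject.

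## 1 Introduction

The area under the ROC curve (AUC) is a standard measure of how well a predictor ranks positive cases above negative ones. When the predictor is learned from data, its AUC is usually estimated by cross-validation. LeDell, Petersen and van der Laan [2012] gave a confidence interval for this estimate based on the influence curve. It is attractive when the learner is expensive because, unlike the bootstrap, it never runs the learner again.

The interval rests on one substantial assumption: the influence curve of the fitted predictor must converge to a nonrandom limit. Later results for cross-validation replace this by stability conditions [Bayle et al., 2020, Austern and Zhou, 2020]. Such conditions are hard to prove for complex learners, and there are strong limits on testing stability by running a learner as a black box [Kim and Barber, 2023].

It is not enough to observe that the $V$ fitted predictors agree. As Du et al. [2026] point out, a candidate that is lucky on the whole sample can be selected in every fold. For bounded losses, they show that an interval of order $\sqrt V$ times the usual width covers for every learner, and that every factor below $\sqrt V$ fails at small enough $\alpha$. Closest to our work, Luo et al. [2026] use one additional fit, on a prespecified split, to obtain a variance estimate that is conservative in expectation for every symmetric learner. Their coverage results require further structure. Sequential validation [Luedtke and van der Laan, 2016] avoids stability assumptions, but changes the estimator and its target.

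In selective inference, a black box can be rerun on data perturbed along the statistic of interest, on bootstrap samples, or on subsamples sorted by that statistic [Markovic et al., 2019, Liu et al., 2022, Gunsilius et al., 2026]. These methods use many reruns to estimate a selection probability, under regularity conditions on the selection rule. Influence values have also been used to choose which observations to drop in a sensitivity analysis [Broderick et al., 2020]. We borrow the idea of perturbing along the influence curve, but we do not estimate a selection probability.

The question of this paper is the exact computational price of the assumption. How many more fits are needed before the same interval, with the same center and width, can be reported with a guarantee for every learner? For 95% intervals with at least ten folds, and refits of the same training size, the answer is two.

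We first review the interval and describe a check based on two refits. We prove an asymptotic guarantee for a general performance measure with a bounded influence curve, and apply it to AUC for i.i.d. and pooled repeated measures data. We end with lower bounds for checks that use one chosen refit or many random ones.

## 2 Influence curves and the cross-validated target

Let $O_1,\dots,O_n$ be i.i.d. from $P_0\in\mathcal M$. We write $Pf=\int f\,dP$ and $\|f\|^2=P_0f^2$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $N$ denotes a standard normal variable independent of everything else.

Fix $V\ge2$ and let $n=Vm$. The folds $F_1,\dots,F_V$ partition $\{1,\dots,n\}$ into sets of size $m$, independently of the data. A *learner* $\hat\Psi$ is any measurable map from samples of size $n-m$ to predictors. A randomized learner is covered by conditioning on its seed. Both $P_0$ and $\hat\Psi$ may change with $n$.

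For a set $F$ of $m$ indices, $P_F$ is the empirical distribution of the observations in $F$, and $\psi_F$ is the predictor trained on the other observations. We abbreviate $\psi_{F_v}$ to $\psi_v$.

Let $R(P,\psi)$ be a performance measure with influence curve $IC(P,\psi)$. The cross-validated estimate and its target are
$$\hat R=\frac1V\sum_{v=1}^VR(P_{F_v},\psi_v),\qquad \tilde R=\frac1V\sum_{v=1}^VR(P_0,\psi_v).$$
For $i\in F_v$, put $\hat a_i=IC(P_{F_v},\psi_v)(O_i)$. With $t$ defined by $2\bar\Phi(t)=\alpha$, the interval of LeDell et al. [2012] is
$$CI_n=\hat R\pm t\,\frac{\sigma_n}{\sqrt n},\qquad \sigma_n^2=\frac1n\sum_{i=1}^n\hat a_i^2 .$$

We need one condition. It concerns the evaluation of a fixed predictor and does not involve the learner.

**Condition 1.** There is $b<\infty$ such that $P_0IC(P_0,\psi)=0$ and $|IC(P_0,\psi)|\le b$ for all $P_0\in\mathcal M$ and all $\psi$. If $P_k$ is the empirical distribution of $k$ i.i.d. draws, then $P_kIC(P_k,\psi)=0$, and
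$$\sqrt k\,\{R(P_k,\psi)-R(P_0,\psi)-P_kIC(P_0,\psi)\}\quad\text{and}\quad\max_{i\le k}\,|IC(P_k,\psi)(O_i)-IC(P_0,\psi)(O_i)|$$
tend to zero in probability, uniformly in $P_0\in\mathcal M$ and $\psi$.

The risk under a bounded loss satisfies Condition 1. We verify it for AUC in Sections 5 and 6.

Fix a floor $\sigma_0>0$. A sequence $(P_0,\hat\Psi)$ is *stable* if there are nonrandom predictors $\psi_*$, possibly depending on $n$, such that
$$\|IC(P_0,\psi_1)-IC(P_0,\psi_*)\|\xrightarrow{P}0,\qquad \liminf_n\|IC(P_0,\psi_*)\|>\sigma_0 .$$
This includes the setting of LeDell et al. [2012] whenever their asymptotic variance exceeds $\sigma_0^2$.

## 3 A check based on two tilted refits

In this section we define the check and construct the random shift that it uses.

Let $U>0$ be the random variable of Lemma 1 below, drawn independently of the data. Given $U$ and the data, draw two sets $F_+$ and $F_-$ of size $m$ with
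$$\Pr(F_\pm=F)\ \propto\ \exp\Big(\pm\frac{UV}{\sigma_n\sqrt n}\sum_{i\in F}\hat a_i\Big).\tag{1}$$
For $F=F_+$ and $F=F_-$, fit $\psi_F$ and compute
$$\Delta(F)^2=\frac1{m\sigma_n^2}\sum_{i\in F}\{IC(P_F,\psi_F)(O_i)-\hat a_i\}^2 .$$
This compares two out-of-sample influence values for each observation in $F$. It is similar to the overlap statistic of Luo et al. [2026]. For a tolerance $\varepsilon>0$, we accept $CI_n$ on the event
$$\mathcal C_\varepsilon=\{\sigma_n\ge\sigma_0,\ \ \Delta(F_+)\le\varepsilon,\ \ \Delta(F_-)\le\varepsilon\}.$$
If $\sigma_n<\sigma_0$, no refit is made.

The idea is as follows. Removing $F_+$ lowers the apparent performance on the remaining data by about $U$ standard errors, and removing $F_-$ raises it by the same amount. Suppose that the interval misses by $X>t$ standard errors. Then one of the two training samples retains only $X-U$ standard errors of luck. We choose $U$ so that this remainder is distributed exactly like the luck in an ordinary sample, up to its sign.

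**Lemma 1.** *Let $t\ge1$, and let $X$ be a standard normal variable conditioned to exceed $t$. There is a random variable $U>0$, independent of $X$, such that $|X-U|$ has the distribution of $|N|$.*

*Proof.* Let $H>0$ satisfy $\Pr(H>e)=\exp(-te-e^2/2)$, so that its hazard at $e$ is $t+e$. The density of $X-t$ at $e>0$ is $\lambda\Pr(H>e)$, where $\lambda=\phi(t)/\bar\Phi(t)$.

For $A\ge0$, run the walk $s_0=-A$, $s_j=s_{j-1}+H_j$, where the $H_j$ are i.i.d. copies of $H$. At step $j\ge1$, the walk stops if $s_j\ge t$, stops with probability $s_j/(t+H_j)$ if $0<s_j<t$, and otherwise continues. Let $J$ be the stopping index and $B=s_J$.

*The law of $B$.* View the walk as a point process in $z$. If the latest point is $y$, the next arrives at rate $t+z-y$. For $0<z<t$, this rate splits into rate $z$ for stopping points and rate $t-y$ for other points. The first rate does not depend on the past. Hence $B$ has the Rayleigh density $ze^{-z^2/2}$ on $(0,t)$. Moreover, given $B>t$, the points in $(0,t)$ still arrive at rate $t-y$.

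Let $g$ be the distance from $t$ back to the last point before $t$. Let $y_0$ be the last point at or before $0$, and put $d=t-y_0\ge1$. Given $y_0$ and $B>t$, the first positive point arrives at rate $d$. If it does not arrive before $t$, then $g=d$. If it arrives at $z<t$, then $g\le t-z$. Therefore
$$E(g\mid y_0,\,B>t)\le de^{-dt}+t-\frac{1-e^{-dt}}d\le t,$$
because $1+d^2\le e^d\le e^{dt}$. Beyond $t$, the next point arrives at rate $z+g$ and stops the walk. So the density of $B$ at $z>t$ is
$$e^{-z^2/2}\,E\{(z+g)e^{-g(z-t)}\mid B>t\}\le(z+t)e^{-z^2/2}\le2ze^{-z^2/2}.$$

*The starting point.* Let $\nu$ be the Rayleigh distribution, and let $\mu\Pi$ be the law of $B$ when $A\sim\mu$. We have shown that $\mu\Pi\le2\nu$ for every $\mu$, and that $\mu\Pi$ agrees with $\nu$ on $(0,t)$. Thus $\mu\mapsto2\nu-\mu\Pi$ maps probability measures on $[0,\infty)$ to probability measures. It is a contraction in total variation, with factor $e^{-t^2/2}$. Draw $A$ from its fixed point. Then
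$$\Pr(A\ge z)+\Pr(B>z)=2e^{-z^2/2},\qquad z>0.\tag{2}$$

*The shift.* Let $q=E\sum_{j<J}\delta_{s_j}$, a measure on $(-\infty,t)$. The intervals $[s_j,s_{j+1})$ with $j<J$ partition $[-A,B)$, and $H_{j+1}$ is independent of $(s_j,1\{j<J\})$. Hence
$$\Pr(-A\le z<B)=\int_{y\le z}\Pr(H>z-y)\,q(dy).\tag{3}$$
Integrating over $z$ and using (2) shows that $q$ has total mass $\lambda\sqrt{2\pi}$. Draw $t-U$ from $q/(\lambda\sqrt{2\pi})$. By (3), the variable $X-U=(X-t)+(t-U)$ has density $f(z)=\Pr(-A\le z<B)/\sqrt{2\pi}$. By (2), $f(z)+f(-z)=2\phi(z)$. ∎

We now put the lemma in the form needed below. Let
$$\eta=V^{-1/2},\qquad\rho=(1-1/V)^{1/2},\qquad\kappa=\rho/\eta=\sqrt{V-1}.$$
We use two orthogonal coordinate systems on the plane, related by
$$x=\eta y+\rho z,\qquad\xi=\rho y-\eta z,\qquad\text{so that}\qquad z=\rho x-\eta\xi.\tag{4}$$
Here $x$, $y$ and $z$ will be the standardized errors on the whole sample, a validation sample and its training sample. Define
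$$\ell(\xi)=E\exp(\kappa U\xi-\kappa^2U^2/2),\qquad\Lambda(y,z)=1\{x>t\}\,\ell(\xi)+1\{x<-t\}\,\ell(-\xi).$$
The product $\ell\phi$ is the density of $\kappa U+N$, so $\ell$ is finite and smooth.

**Lemma 2.** *For every $z$, $\int\Lambda(y,z)\phi(y)\,dy\le\alpha$.*

*Proof.* We have $\phi(y)\phi(z)=\phi(x)\phi(\xi)$. So the first term of $\Lambda(y,z)\phi(y)\phi(z)$ is $\alpha/2$ times the joint density of $(X,\kappa U+N)$ at $(x,\xi)$. Its $z$-marginal is $\alpha/2$ times the density of $\rho(X-U)-\eta N$. The second term gives the mirror image.

By Lemma 1, the equal mixture of the laws of $X-U$ and $U-X$ is standard normal. The two marginals therefore sum to $\alpha\phi(z)$, which gives equality for almost every $z$. Since $\Lambda$ is lower semicontinuous, Fatou's lemma gives the inequality for every $z$. ∎

## 4 Certified confidence intervals for the risk of an estimator

The following theorem bounds the probability of accepting an interval that misses, and shows that stable learners are accepted.

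**Theorem 1.** *Fix $V\ge2$ and $\alpha\in(0,0.3]$, and assume Condition 1. There is a function $\omega$, depending only on $V$ and $\alpha$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following hold for all $\varepsilon,\sigma_0>0$.*

*(a) With the supremum taken over all $P_0\in\mathcal M$ and all learners,*
$$\limsup_{n\to\infty}\ \sup_{P_0,\hat\Psi}\ \Pr(\mathcal C_\varepsilon,\ \tilde R\notin CI_n)\le\alpha+\omega(\varepsilon).$$
*In particular, if $\varepsilon$ is replaced by any sequence $\varepsilon_n\to0$, the left side is at most $\alpha$.*

*(b) Along every stable sequence, $\Pr(\mathcal C_\varepsilon)\to1$.*

The check is not a test of stability, and an unstable learner may pass it. Part (a) controls the joint event of passing and missing.

*Proof.* It suffices to prove (a) along an arbitrary sequence $(P_0,\hat\Psi)$, with the folds fixed. We may assume $\varepsilon\le1/4$, setting $\omega=1$ for larger values. Write
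$$D_v=IC(P_0,\psi_v),\qquad a_i=D_v(O_i)\ \ (i\in F_v),\qquad x_n=\sqrt n(\hat R-\tilde R)/\sigma_n .$$
The interval misses exactly when $|x_n|>t$.

We use one inequality three times. Let $A_1,\dots,A_V$ be disjoint index sets of total size $k$. Let $f_v$ be a random function with $P_0f_v=0$ that does not depend on $(O_i:i\in A_v)$. Then
$$\Big|\frac1{\sqrt k}\sum_v\sum_{i\in A_v}f_v(O_i)\Big|\le\Big(\sum_v\|f_v\|^2\Big)^{1/2}Z,\qquad\text{where }EZ^2\le1.\tag{5}$$
This is the Cauchy–Schwarz inequality with $Z^2=\sum_v\{\sum_{i\in A_v}f_v(O_i)\}^2/(k\|f_v\|^2)$ and $0/0=0$. The $v$th term of $Z^2$ has mean at most $|A_v|/k$, by conditioning on $f_v$.

**Step 1: Linearization.** Given the observations outside $F_v$, those inside are i.i.d. and $\psi_v$ is fixed. Condition 1 and Chebyshev's inequality give $\sum_i\hat a_i=0$ and
$$\max_i|\hat a_i-a_i|=o_P(1),\qquad\sigma_n^2=\frac1V\sum_v\|D_v\|^2+o_P(1),\qquad\sqrt n(\hat R-\tilde R)=\frac1{\sqrt n}\sum_ia_i+o_P(1).\tag{6}$$
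Applying (5) with $A_v=F_v$, we obtain for every $L>0$
$$\limsup_n\Pr\{\sqrt n\,|\hat R-\tilde R|>L\max(\sigma_n,\sigma_0)\}\le V/L^2.\tag{7}$$
Let $G=\{\sigma_n\ge\sigma_0,\ \max_i|\hat a_i|\le b+1\}$. The second requirement holds with probability tending to one.

**Step 2: From tilted sets to a uniform set.** Let $F$ be a uniformly random set of size $m$, independent of the data, and put
$$\xi(F)=\frac1{\rho\sigma_n\sqrt m}\sum_{i\in F}\hat a_i .$$
The exponent in (1) equals $\pm\kappa U\xi(F)$.

On $G$, the $\hat a_i$ are bounded and centered, and their variance is bounded below. By the central limit theorem for sampling without replacement [Hájek, 1960], the conditional law of $\xi(F)$ given the data tends to the standard normal, uniformly on $G$. Its moment generating function $\mathcal L_n$ is at most that of the corresponding sum drawn with replacement [Hoeffding, 1963, Theorem 4]. Hence $\mathcal L_n(u)\le\exp\{u^2(b+1)^2/(2\rho^2\sigma_0^2)\}$. It follows that $\mathcal L_n(u)\to e^{u^2/2}$, uniformly on $G$ and for bounded $u$.

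Given the data and $U=u$, the likelihood ratio of $F_\pm$ with respect to $F$ is $e^{\pm\kappa u\xi}/\mathcal L_n(\pm\kappa u)$. In particular, $\pm\xi(F_\pm)$ converges in conditional law to $\kappa U+N$, uniformly on $G$.

Fix $\delta>0$, and choose $L$ such that
$$V/L^2\le\delta/2,\qquad\Pr(U>L)+\Pr(|\kappa U+N|>L)\le\delta/4 .$$
Let $\mathcal B(F)$ be any event determined by the data and $F$. Integrating the likelihood ratio over $u\le L$, and writing $\xi=\xi(F)$, gives
$$\Pr\{G,\ \mathcal B(F_\pm)\}\le\delta/4+E\big[1_G\,1_{\mathcal B(F)}\,1\{|\xi|\le L\}\,\ell(\pm\xi)\big]+o(1).\tag{8}$$

Let $\mathcal A=G\cap\{\Delta(F)\le\varepsilon\}$, and let $(y_n,z_n)$ correspond to $(x_n,\xi)$ under (4). We apply (8) to $F_+$ when $t<x_n\le L$, and to $F_-$ when $-L\le x_n<-t$. With (7), this yields
$$\Pr(\mathcal C_\varepsilon,\ |x_n|>t)\le\delta+E\big[1_{\mathcal A}\,1\{|x_n|\le L,\ |\xi|\le L\}\,\Lambda(y_n,z_n)\big]+o(1).\tag{9}$$

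Next we smooth $\Lambda$. Replace each indicator $1\{\pm x>t\}$ by a ramp that rises from $0$ at $\pm x=t-\delta'$ to $1$ at $\pm x=t$. Multiply by a compactly supported Lipschitz cutoff, with values in $[0,1]$, that equals one when $|x|,|\xi|\le L$. The resulting function $\Gamma(y,z)\ge0$ dominates $\Lambda$ on that square.

For fixed $z$, the ramps occupy a set of $y$ of length $2\delta'/\eta$. So for small $\delta'$, Lemma 2 gives
$$\int\Gamma(y,z)\phi(y)\,dy\le\alpha+\delta\qquad\text{for all }z.\tag{10}$$
There is also a constant $C$, depending only on $(V,\alpha,\delta)$, such that
$$|\Gamma(y,z)-\Gamma(y',z')|\le C\min(1,\ |y-y'|+|z-z'|).$$

**Step 3: Consequences of agreement.** Let $S$ be the complement of $F$, and put
$$D_F=IC(P_0,\psi_F),\qquad s=\|D_F\|,\qquad d^2=\frac1V\sum_v\|D_F-D_v\|^2 .$$
Given $F$, neither $D_F$ nor $D_v$ depends on the observations in $F\cap F_v$. Also $|F\cap F_v|/m\to1/V$ in probability. So Condition 1 and Chebyshev's inequality give
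$$\sigma_n^2\Delta(F)^2=d^2+o_P(1).\tag{11}$$
By (6) and the triangle inequality, $|s-\sigma_n|\le d+o_P(1)$. Hence, apart from an event of vanishing probability, $\mathcal A$ implies both $|\sigma_n/s-1|\le2\varepsilon$ and the event
$$\mathcal A'=\{s\ge\sigma_0/2,\ \ d\le2\varepsilon s\}.$$

On $\mathcal A'$, define
$$y'=\frac1{s\sqrt m}\sum_{i\in F}a_i,\qquad z'=\frac1{s\sqrt{n-m}}\sum_{i\in S}a_i .$$
With $\bar a=n^{-1}\sum_ia_i$, direct calculation gives
$$\eta y'+\rho z'=\frac1{s\sqrt n}\sum_ia_i,\qquad\rho y'-\eta z'=\frac1{\rho s\sqrt m}\sum_{i\in F}(a_i-\bar a).$$
Given the data, $m^{-1/2}\sum_{i\in F}(\hat a_i-a_i+\bar a)$ has mean zero and variance at most $\max_i|\hat a_i-a_i|^2$. Together with (6), this shows that $(y',z')=(\sigma_n/s)(y_n,z_n)+o_P(1)$ on $\mathcal A$. On the square in (9) we have $|y_n|+|z_n|\le2L$. The expectation in (9) is therefore at most
$$E[1_{\mathcal A'}\,\Gamma(y',z')]+4LC\varepsilon+o(1).\tag{12}$$

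**Step 4: Separating training from validation.** Let $\mathcal G$ be the $\sigma$-field generated by $F$ and $(O_i:i\in S)$. We show that on $\mathcal A'$, the variable $y'$ is close to a conditionally normal variable and $z'$ is close to a $\mathcal G$-measurable one.

Put $y^*=(s\sqrt m)^{-1}\sum_{i\in F}D_F(O_i)$. Given $F$, inequality (5) with $A_v=F\cap F_v$ and $f_v=D_v-D_F$ gives
$$E[1_{\mathcal A'}\,|y'-y^*|]\le2\sqrt V\,\varepsilon.\tag{13}$$

The variable $z'$ depends on the observations in $F$ through the fits $\psi_v$. To control this dependence, replace those observations by an independent copy. Let $D_v''$, $\mathcal A''$ and $z''$ be the resulting versions of $D_v$, $\mathcal A'$ and $z'$. This replacement does not change $D_F$ or $s$.

On $\mathcal A'\cap\mathcal A''$, the triangle inequality through $D_F$ gives $(\sum_v\|D_v-D_v''\|^2)^{1/2}\le4\sqrt V\varepsilon s$. Neither $D_v$ nor $D_v''$ depends on the observations in $S\cap F_v$. Thus (5), with $A_v=S\cap F_v$, gives
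$$E[1_{\mathcal A'}1_{\mathcal A''}\,|z'-z''|]\le4\sqrt V\,\varepsilon .$$

Let $\gamma=\Pr(\mathcal A'\mid\mathcal G)$ and $z^*=E[z'1_{\mathcal A'}\mid\mathcal G]/\gamma$, with $z^*=0$ when $\gamma=0$. The two versions are i.i.d. given $\mathcal G$. So on $\mathcal A'\cap\{\gamma>0\}$,
$$|z'-z^*|\le\gamma^{-1}E\big[1_{\mathcal A''}|z'-z''|\ \big|\ F,O_1,\dots,O_n\big].$$
Since $\Pr(\mathcal A',\ \gamma<\sqrt\varepsilon)\le\sqrt\varepsilon$, we conclude that
$$E[1_{\mathcal A'}\min(1,|z'-z^*|)]\le(1+4\sqrt V)\sqrt\varepsilon.\tag{14}$$

**Step 5: Conclusion.** By (13) and (14),
$$E[1_{\mathcal A'}\Gamma(y',z')]\le E[1\{s\ge\sigma_0/2\}\,\Gamma(y^*,z^*)]+C(1+6\sqrt V)\sqrt\varepsilon .$$
Given $\mathcal G$, on $\{s\ge\sigma_0/2\}$, the value $z^*$ is fixed. The variable $y^*$ is then a normalized sum of $m$ i.i.d. terms with mean zero, variance one and bound $2b/\sigma_0$. The Berry–Esseen theorem and (10) bound the last expectation by $\alpha+\delta+o(1)$.

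Combining this with (9) and (12) proves (a), with
$$\omega(\varepsilon)=\inf_{\delta>0}\{2\delta+C(4L+1+6\sqrt V)\sqrt\varepsilon\}.$$
Here $C$ and $L$ depend only on $(V,\alpha,\delta)$, so $\omega(\varepsilon)\to0$. The claim for $\varepsilon_n$ follows because $\mathcal C_\varepsilon$ increases with $\varepsilon$.

For (b), note that $\psi_F$ and each $\psi_v$ have the same distribution as $\psi_1$. Stability and (6) give $\Pr(G)\to1$ and $d\to0$ in probability. By (11), $\Delta(F)\to0$ in probability. Now apply (8) with $\mathcal B(F)=\{\Delta(F)>\varepsilon\}$. Since $\ell$ is bounded on $[-L,L]$ and $\delta$ is arbitrary, $\Pr\{\Delta(F_\pm)>\varepsilon\}\to0$. ∎

When the check fails, one can report a wider interval. The next statement follows from Theorem 1 and (7).

**Corollary 1.** *Under the assumptions of Theorem 1, fix $\delta>0$. Report $CI_n$ on $\mathcal C_\varepsilon$, and otherwise report*
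$$\hat R\pm\sqrt{V/\delta}\ \max(\sigma_n,\sigma_0)/\sqrt n .$$
*This interval has asymptotic coverage at least $1-\alpha-\omega(\varepsilon)-\delta$, uniformly over $\mathcal M$ and all learners. Along every stable sequence, it equals $CI_n$ with probability tending to one.*

## 5 Certified confidence intervals for the AUC of an estimator

We now take $O=(W,Y)$ with $Y\in\{0,1\}$, and let $\psi$ be a real-valued score. Define
$$N_y(O)=1\{Y=y\},\qquad h(O,O')=1\{Y=1,\ Y'=0,\ \psi(W)>\psi(W')\}.$$
For a distribution $Q$, the AUC and its influence curve [LeDell et al., 2012] can be written as
$$AUC(Q,\psi)=\frac{(Q\times Q)h}{QN_1\,QN_0},$$
$$IC(Q,\psi)(o)=\frac{Qh(o,\cdot)+Qh(\cdot,o)}{QN_1\,QN_0}-AUC(Q,\psi)\Big\{\frac{N_1(o)}{QN_1}+\frac{N_0(o)}{QN_0}\Big\}.\tag{15}$$
Both are set to zero if a class is empty.

**Theorem 2.** *Fix $V\ge2$, $\alpha\in(0,0.3]$ and $c>0$. Let $\mathcal M$ consist of all distributions with $c\le P_0(Y=1)\le1-c$. Then the conclusions of Theorem 1 and Corollary 1 hold for cross-validated AUC.*

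*Proof.* We verify Condition 1. Formula (15) gives $Q\,IC(Q,\psi)=0$ for every $Q$, and $|IC(P_0,\psi)|\le2/c^2+2/c$. Next,
$$(P_k\times P_k)h-(P_0\times P_0)h=(P_k-P_0)h_1+\{(P_k-P_0)\times(P_k-P_0)\}h,$$
where $h_1(o)=P_0h(o,\cdot)+P_0h(\cdot,o)$. The last term is a degenerate V-statistic. Its second moment is $O(k^{-2})$, with a constant that depends only on the bound for $h$. The denominators $P_kN_y$ are within $O_P(k^{-1/2})$ of $P_0N_y\ge c$. A Taylor expansion of the ratio gives the required linearization, with remainder $O_P(1/k)$ uniformly in $P_0$ and $\psi$.

Finally, $Qh(o,\cdot)$ and $Qh(\cdot,o)$ are values of the sub-distribution and sub-survival functions of $\psi(W)$ in the two classes. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical versions have error $O_P(k^{-1/2})$, uniformly in $o$, $P_0$ and $\psi$. Substituting into (15) gives the last requirement of Condition 1. ∎

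### 5.1 A practical implementation for i.i.d. data

The check uses only predicted values, labels and fold memberships.

1. Run $V$-fold cross-validation. Compute $CI_n$, and keep the values $\hat a_i$.
2. Draw $U$. Its distribution depends only on $\alpha$, so it can be tabulated once. To do so, iterate the contraction in Lemma 1, simulate walks from its fixed point, and pool the values $t-s_j$ for $j<J$.
3. For each sign, include observation $i$ in $F_\pm$ independently with odds
$$\frac1{V-1}\exp\Big(\pm\frac{UV\hat a_i}{\sigma_n\sqrt n}\Big),$$
and repeat until exactly $m$ observations are included. This samples from (1).
4. Train the learner on the complements of $F_+$ and $F_-$. Compute $\Delta(F_+)$ and $\Delta(F_-)$ from the held-out predictions.

For ten-fold cross-validation, the total cost is twelve fits.

## 6 Generalization to pooled repeated measures data

Now let $O=(W(j),Y(j):j\in\tau)$ contain all measures of one subject, where $\tau\subset\{1,\dots,T\}$ may be random. Subjects are independent, and dependence within a subject is unrestricted. Redefine
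$$N_y(O)=\sum_{j\in\tau}1\{Y(j)=y\},$$
$$h(O,O')=\sum_{j\in\tau}\sum_{j'\in\tau'}1\{Y(j)=1,\ Y'(j')=0,\ \psi(W(j))>\psi(W'(j'))\}.$$
Then (15) gives the pooled AUC and the subject-level influence curve of LeDell et al. [2012, Theorem 3]. The folds and the sets $F_\pm$ consist of whole subjects.

**Theorem 3.** *Fix $V\ge2$, $\alpha\in(0,0.3]$, $T<\infty$ and $c>0$. Let $\mathcal M$ consist of all distributions with $P_0N_0\ge c$ and $P_0N_1\ge c$. Then the conclusions of Theorem 1 and Corollary 1 hold for the cross-validated pooled AUC, with the same function $\omega$.*

*Proof.* We have $h\le T^2$ and $N_y\le T$, so the boundedness and linearization arguments of Theorem 2 still apply. Each of $Qh(o,\cdot)$ and $Qh(\cdot,o)$ is a sum of at most $T^2$ values of sub-distribution or sub-survival functions, one for each pair $(j,j')$. Each such function is estimated from independent subjects. The Dvoretzky–Kiefer–Wolfowitz inequality applies to each of them, and Condition 1 follows. ∎

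## 7 Coverage probability with fewer refits

In this section we return to i.i.d. data and study the AUC interval under cheaper checks.

An *$(M,r)$-check*, with $r\in\{0,1\}$, is a possibly randomized procedure that knows neither $P_0$ nor the learner. It sees the data, the folds and the $V$ fitted scores as functions. It also sees $\psi_F$ for $M$ further sets $F$ of size $m$, chosen independently of the data. Repeated cross-validation is an example. If $r=1$, it may then choose one more set of size $m$, using everything it has seen, and observe that fit. Finally it accepts or rejects $CI_n$.

Let $\mathcal M$ be the model of Theorem 2 with $c=1/3$. A check is *complete* if it accepts constant learners $\hat\Psi\equiv\psi$ with probability tending to one, uniformly over $P_0\in\mathcal M$ and $\psi$ with $\|IC(P_0,\psi)\|\ge1/3$. Its *error* is
$$\liminf_{n\to\infty}\ \sup_{P_0\in\mathcal M,\ \hat\Psi}\ \Pr(\text{accept},\ \tilde R\notin CI_n).$$

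For $\sigma_0<1/3$, Theorem 2 shows that the check with two tilted refits is complete for every fixed $\varepsilon$. It is therefore also complete for some sequence $\varepsilon_n\to0$, and its error is then at most $\alpha$.

**Theorem 4.** *Fix $V\ge2$, $M\ge0$, $r\in\{0,1\}$ and $\alpha\in(0,1)$. Let $X$ be a standard normal variable conditioned to exceed $t$. Define $\bar Z$ and $p$ by*
$$\Pr(\bar Z>w)=\min\{1,\ (2V+2M+1)\bar\Phi(w)\},\qquad p(x)=\min\Big\{1,\ 2E\,\bar\Phi\Big(x-\sqrt{\tfrac2{V-1}}\,\bar Z\Big)\Big\}.$$
*Every complete $(M,r)$-check has error at least*
$$\sup_{K\ge2}\ 2^{-r}\alpha K\,E\big[\{1-p(X)\}^{K-1}\big],\tag{16}$$
*even if the learner must be a symmetric function of its training sample. The bound (16) has the following properties.*

*(a) For $\alpha=0.05$, $M=0$ and every $V\ge10$, it exceeds $0.10$ if $r=0$ and $0.051$ if $r=1$.*

*(b) For fixed $\alpha$, if $V\to\infty$ and $\log(1+M)=o(V)$, it tends to $1$ if $r=0$ and to $1/2$ if $r=1$.*

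*(c) For fixed $V$ and $M$, its ratio to $\alpha$ tends to infinity as $\alpha\to0$.*

The learner in the proof selects among finitely many candidates, as in the examples of Du et al. [2026]. We randomize the problem so that the check cannot tell on which side the interval misses.

*Proof.* **The construction.** Let $\theta_1,\dots,\theta_K$ be i.i.d. uniform on $[1/2,3/4]$. For $w\in\{1,\dots,n^3\}$, let the labels $y(w)$ be independent fair coins. Given the $\theta_k$, let the $c_k(w)$ be independent Bernoulli$(\theta_k)$ variables, independent of the labels. Define the score $g_k(w)$ to be $y(w)$ if $c_k(w)=1$, and $1-y(w)$ otherwise.

Under $P_0$, $W$ is uniform on $\{1,\dots,n^3\}$ and $Y=y(W)$. Put $C_{ki}=1\{g_k(W_i)=Y_i\}$ and $v_k=\theta_k(1-\theta_k)$. On a training set $S$, the learner returns the $g_k$ that maximizes $|z_k(S)|$, with ties going to the smallest $k$, where
$$z_k(S)=\frac{\sum_{i\in S}(C_{ki}-\theta_k)}{\sqrt{(n-m)v_k}} .$$
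It suffices to bound the probability of accepting and missing, averaged over this random choice of $(P_0,\hat\Psi)$. The $W_i$ are distinct with probability tending to one, and we condition on this event.

The prevalence is within $O_P(n^{-3/2})$ of $1/2$. The sensitivity and specificity of $g_k$ are within $O_P(n^{-3/2})$ of $\theta_k$. By (15), the influence curve of $g_k$ at $O_i$ is $2\theta_k(C_{ki}-\theta_k)+O_P(n^{-3/2})$, uniformly in $i$. Its norm is at least $1/2-o_P(1)$.

By (6), if every fold returns $g_k$, then $\sqrt n(\hat R-\tilde R)/\sigma_n=x_k+o_P(1)$, where
$$x_k=\frac{\sum_i(C_{ki}-\theta_k)}{\sqrt{nv_k}} .$$
If $S$ is the complement of $F$, then exactly
$$z_k(S)=\rho x_k-\eta\,\xi_k(F),\qquad\xi_k(F)=\frac{\sum_{i\in F}(C_{ki}-\bar C_k)}{\rho\sqrt{mv_k}},$$
where $\bar C_k$ is the sample mean of the $C_{ki}$.

**Comparison with constant learners.** Let *run $k$* be the run of the check on the constant learner $g_k$, with the same data and random numbers. By completeness, it accepts with probability tending to one.

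Let $\mathcal E_k$ be the event that our learner returns $g_k$ on every training set used in run $k$, and that the interval of run $k$ misses. On $\mathcal E_k$, the actual run coincides with run $k$. These events are disjoint. The error is therefore at least $\liminf_n\sum_k\Pr(\mathcal E_k)$. We bound $\Pr(\mathcal E_1)$, and the same argument applies to every $k$.

**The limit.** Take $r=1$. Let $F_1,\dots,F_{V+M}$ be the folds and the other data-independent sets, and let $F_0$ be the set chosen in run 1. Let $\chi\in\{-1,1\}$ be the sign of $\xi_1(F_0)$, with $\chi=1$ at zero, and put $X'=-\chi x_1$. Write $\xi_{lj}=\xi_l(F_j)$, except that we set $\xi_{10}=0$. For every $j\ge0$, with $S_j$ the complement of $F_j$,
$$|z_1(S_j)|\ge\rho X'-\eta|\xi_{1j}| .$$
Thus the learner returns $g_1$ on all these training sets whenever
$$|\rho x_l-\eta\xi_{lj}|<\rho X'-\eta|\xi_{1j}|\qquad\text{for all }l\ge2,\ j\ge0.\tag{17}$$

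Let $\mathcal V$ be the information available in run 1. Outside the sample, the values of $g_1$ are fair coins, independent of $\theta_1$ and the $C_{1i}$. So the posterior of $\theta_1$ given $\mathcal V$ is the truncated beta posterior based on the $C_{1i}$. By the Bernstein–von Mises theorem [van der Vaart, 1998, Theorem 10.1], the conditional law of $x_1$ given $\mathcal V$ tends in probability to the standard normal.

The sign $\chi$ and the sets $F_j$ are $\mathcal V$-measurable. So are the $\xi_{1j}$ up to $o_P(1)$, as we see by replacing $\theta_1$ with $\bar C_1$ in $v_1$. The arrays $(\theta_l,C_{l1},\dots,C_{ln})$, $l\ge2$, are i.i.d. and independent of $(\mathcal V,\theta_1)$.

Pass to a subsequence along which the variables in (17), the sign $\chi$ and the overlap fractions $|F_j\cap F_{j'}|/m$ converge jointly in law. The preceding facts and the central limit theorem give three properties of the limit.

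- $X'$ is standard normal and independent of the $\xi_{1j}$ and the overlaps.
- Each $\xi_{1j}$ with $j\ge1$ is standard normal.
- Given these quantities, the vectors $(x_l,(\xi_{lj})_j)$, $l\ge2$, are i.i.d. Gaussian with standard normal coordinates. Their law depends only on the overlaps, and $x_l$ is independent of $(\xi_{lj})_j$.

Candidate $l$ violates (17) only if, for some sign $e$,
$$e\,x_l+\kappa^{-1}\max_j(-e\,\xi_{lj}+|\xi_{1j}|)\ge X'.$$
In the limit, this maximum is taken over $2(V+M)$ variables with law $N(0,2)$ and one with law $N(0,1)$. By the union bound, it is stochastically at most $\sqrt2\,\bar Z$. It is also independent of $(x_l,X')$. Hence, given $X'$, candidate $l$ violates (17) with probability at most $p(X')$.

Conditional independence of the candidates and Jensen's inequality show that (17) has probability at least $\{1-p(X')\}^{K-1}$ given $X'$. The event that (17) holds and $X'>t$ is open, and $\Pr(X'>t)=\alpha/2$. The portmanteau theorem gives
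$$\liminf_n\Pr(\mathcal E_1)\ge\frac\alpha2\,E\big[\{1-p(X)\}^{K-1}\big].$$
For $r=0$, omit $j=0$ and take $X'=|x_1|$, which exceeds $t$ with limiting probability $\alpha$. This proves (16).

**Evaluation of the bound.** For (b), $\sqrt{2/(V-1)}\,\bar Z\to0$ in probability, so $p(x)\to2\bar\Phi(x)$ for $x>t$. Since $2\bar\Phi(X)$ is uniform on $(0,\alpha)$, the $K$th term of (16) tends to $2^{-r}\{1-(1-\alpha)^K\}$. Now let $K\to\infty$. Because $p(x)\ge2\bar\Phi(x)$, the bound never exceeds $2^{-r}$.

For (c), $p(X)\le p(t)\to0$ as $\alpha\to0$, and $K$ is arbitrary.

For (a), first take $V=10$. Then $\bar Z$ is a standard normal variable conditioned to exceed $w_0=1.668\ldots$, where $21\bar\Phi(w_0)=1$. The log-concave function $\bar\Phi(u)e^{7u/4}$ is maximized near $u=1.2755$, and its maximum is below $0.943$. With $a=7\sqrt2/12$,
$$Ee^{a\bar Z}=21e^{a^2/2}\,\bar\Phi(w_0-a)<5.89 .$$
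It follows that
$$p(x)\le2(0.943)(5.89)\,e^{-7x/4}\le0.36\,e^{-7(x-t)/4}.$$

Let $\lambda(u)=\phi(u)/\bar\Phi(u)$, so that $Ee^{-u(X-t)}=\lambda(t)/\lambda(t+u)$. For $u=7j/4$ with $j=1,2,3,4$, these moments are $0.5919$, $0.4151$, $0.3183$ and $0.2578$, to four decimals. Expanding the fourth power gives
$$E\big[\{1-0.36\,e^{-7(X-t)/4}\}^4\big]>0.414 .$$
With $K=5$, the bound (16) exceeds $2^{-r}(0.25)(0.414)$, which proves (a) for $V=10$.

For larger $V$, consider the tail bound $(2V+1)\bar\Phi(u)$ for $\sqrt{2/(V-1)}\,\bar Z$ at a point $g$, where $u=g\sqrt{(V-1)/2}$. Its logarithmic derivative in $V$ is
$$\frac2{2V+1}-\frac{u\lambda(u)}{2(V-1)} .$$
This is negative when $u\ge w_0$, since then $u\lambda(u)>u^2>2$. At points $g$ where $u<w_0$ for $V=10$, the tail probability for $V=10$ is already one. So the scaled variable is stochastically no larger for $V>10$ than for $V=10$, and the same bound on $p$ holds. ∎

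## 8 Summary

Influence curve based confidence intervals for cross-validated AUC avoid refitting by assuming that the learner is stable. We have shown that two refits, tilted along the estimated influence curve, can take the place of this assumption. For fixed $V$, $\alpha\le0.3$ and non-vanishing class proportions, the probability of accepting an interval that misses is asymptotically at most $\alpha$ as the tolerance tends to zero, for every learner. At any fixed tolerance, stable learners with variance above the floor keep their original interval with probability tending to one. For 95% intervals with at least ten folds, one refit of the same training size cannot give such a guarantee. As the number of folds grows, random refits would have to be exponentially numerous.

These results have limits. They are asymptotic, and they bound the probability of accepting and missing rather than the probability of missing given acceptance. Our bound on $\omega$ is too crude to recommend a tolerance for small samples, and we report no simulations. Folds stratified by outcome are not covered. The lower bound uses distributions that change with $n$ and concerns only refits on $n-m$ of the observations. We do not know whether one such refit can suffice for 95% intervals with fewer than ten folds.
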